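# Large Margin Metric Learning on Grassmann Manifolds with a Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin metric learning is convex for vectors. Its extension to $p$-dimensional subspaces of $\mathbb R^D$ learns a projection between Grassmann manifolds and is not convex. We ask how large the margin $\gamma$ must be for efficient learning to become possible again. Squared distances lie in $[0,p]$, and the answer is governed by the *deficit* $p-\gamma$. If some projection attains margin $\gamma$, then polynomials of degree $\lceil p-\gamma\rceil$ separate the unprojected classes, and this degree is exactly optimal. A linear program therefore learns in polynomial time whenever the deficit is bounded. Conversely, the exponent of the running time must grow with the deficit, even when $\gamma/p$ is arbitrarily close to one and the labels are noiseless. We prove this unconditionally for statistical query algorithms, and for all algorithms under a cryptographic assumption.

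## Introduction

Nearest neighbor rules are only as good as the distance they use. Large Margin Nearest Neighbor (LMNN) learns a distance under which differently labeled samples are farther away than equally labeled ones by a fixed margin (Weinberger and Saul 2009). It is a semidefinite program, so a good distance can be found whenever one exists.

Videos and image sets are often represented by subspaces, and two approaches to such data have developed. The first fixes a kernel, usually the projection kernel or the Binet–Cauchy kernel (Wolf and Shashua 2003; Hamm and Lee 2008). The second learns a linear map, applies it to each subspace, and orthonormalizes the result (Huang et al. 2015). Luo et al. (2019) combined the second approach with the triplet margin of LMNN and a robust loss. They gave a descent algorithm and a generalization bound, but neither says whether a good projection can be found.

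Existing hardness results do not answer this question. Optimization over Grassmann manifolds is NP-hard (Lai, Lim, and Ye 2024), and approximate triplet embedding is hard under the Unique Games Conjecture (Arvanitakis, Chatziafratis, and Luo 2026). These results concern other objectives and prescribe the form of the output. The lower bounds of Daniely (2016) and Tiegel (2023) for halfspaces allow arbitrary outputs, but require that every halfspace makes errors. To our knowledge, the computational effect of the Grassmann margin has not been studied.

**Our Contributions.** Write $\Delta=p-\gamma$ and $m=\lceil\Delta\rceil$.

- We give an exact relation between the two approaches. One fixed kernel of degree $m$ separates every data set on which some projection attains margin $\gamma$. This yields a learner with running time $D^{O(m)}$, however large $p$ is.
- We prove that degree $m-1$ does not suffice, for any $p$ and $\gamma$. Every continuous feature map with the same separating power has dimension at least $((D-p)/p^2)^m$.
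- We prove a $D^{\Omega(\sqrt\Delta)}$ lower bound for statistical queries, and for all algorithms under a local pseudorandomness assumption. At the margin used by Luo et al., the statistical query complexity is $D^{\Theta(p)}$. If Learning With Errors is exponentially hard, even margin $p-\ln^4p$ admits no polynomial time learner.

## Notations

$G(p,D)$ is the manifold of $p$-dimensional subspaces of $\mathbb R^D$, and $\Pi_U$ is the orthogonal projector onto $U$. For a square matrix $A$, $\wedge^mA$ is the matrix of its $m\times m$ minors, and $e_m(A)=\operatorname{tr}\wedge^mA$. The Cauchy–Binet formula gives $\wedge^m(AB)=\wedge^mA\,\wedge^mB$. The coordinate subspace indexed by $I$ is $\mathbb R^I$, and $\mathrm i=\sqrt{-1}$.

## Backgrounds

### Margins on Grassmann Manifold

**Definition 1** (*Embedding distance*). The squared distance between $U,V\in G(p,d)$ is
$$\delta(U,V)=\tfrac12\|\Pi_U-\Pi_V\|_F^2=p-\operatorname{tr}(\Pi_U\Pi_V)\in[0,p].$$

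**Definition 2** (*Margin*). A labeled subset of $G(p,D)$, finite or infinite, has *margin* $\gamma$ if some $P\in\mathbb R^{D\times d}$ of full column rank satisfies $\dim P^TU=p$ for all its members and
$$\delta(P^TU,P^TW)-\delta(P^TU,P^TV)\ge\gamma \tag{1}$$
whenever $U,V$ have the same label and $W$ has a different one. We allow $U=V$.

Throughout, $0<\gamma<p$, $\Delta=p-\gamma$ and $m=\lceil\Delta\rceil$. With unit weights, the hinge term of Luo et al. asks for $\gamma=1/2$, so that $m=p$.

### Learning Model

A *learner for margin $\gamma$* receives independent samples from an unknown distribution on a two-class set of margin $\gamma$. It must predict the label of a fresh sample with probability at least $0.51$. Subspaces are given by rational bases, and the running time includes prediction.

The learner may use any representation. In particular, a learned distance gives a predictor by comparing the fresh sample with one example from each class. A *statistical query* (SQ) learner sees only expectations of $[-1,1]$-valued functions of a labeled sample, up to an additive tolerance.

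## Convex Large Margin Learning on Grassmann Manifold

**The kernel.** We use the feature map $U\mapsto\wedge^m\Pi_U$, whose kernel is
$$k_m(U,V)=e_m(\Pi_U\Pi_V).$$
This is the $m$-th elementary symmetric function of the squared cosines of the principal angles. Thus $k_1$ is the projection kernel and $k_p$ is the Binet–Cauchy kernel. Kernels built from minors of intermediate order appear in (Vishwanathan, Smola, and Vidal 2007). The new point is that the margin determines the order.

**Theorem 1.** If a labeled set has margin $\gamma$, there are matrices $M_y$, one for each class, such that
$$\operatorname{tr}\big((M_y-M_{y'})\wedge^m\Pi_U\big)>0$$
for every member $U$ of class $y$ and every other class $y'$.

*Proof.* Let $P$ satisfy (1). Fix a member $V_y$ of each class, put $S_y=\Pi_{P^TV_y}$, and define
$$M_y=\frac{d}{d\tau}\Big|_{\tau=0}\wedge^m\big(P(I+\tau S_y)P^T\big).$$
Write $P^T\Pi_UP=\sum_{a=1}^p\lambda_au_au_a^T$, where all $\lambda_a>0$ and the $u_a$ form an orthonormal basis of $P^TU$. Apply Cauchy–Binet, and compute principal minors in an orthonormal basis extending the $u_a$:
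$$\operatorname{tr}(M_y\wedge^m\Pi_U)=\frac{d}{d\tau}\Big|_{\tau=0}e_m\big((I+\tau S_y)P^T\Pi_UP\big)
=\sum_{|J|=m}\Big(\prod_{a\in J}\lambda_a\Big)\sum_{a\in J}u_a^TS_yu_a. \tag{2}$$

Let $s_a=u_a^T(S_y-S_{y'})u_a$. Each $s_a$ is at most $1$, and (1) gives $\sum_as_a\ge\gamma$. Hence every $m$-subset $J$ satisfies
$$\sum_{a\in J}s_a\ge\gamma-(p-m)\ge0.$$
The average of these sums is at least $m\gamma/p$, so one of them is positive. Subtracting (2) for $y$ and $y'$ proves the claim. ∎

The weights $\lambda_a$ may be arbitrarily unequal, so no assumption on the conditioning of $P$ is needed.

**Proposed algorithm.**

> **Algorithm 1** Learning via Minors
>
> **Input:** labeled subspaces $(U_i,y_i)$ and a margin $\gamma$.
> 1. Compute $\Phi_i=\wedge^m\Pi_{U_i}$ for $m=\lceil p-\gamma\rceil$.
> 2. Find $(M_y)$ with $\operatorname{tr}((M_{y_i}-M_y)\Phi_i)\ge1$ for all $i$ and all $y\ne y_i$.
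>
> **Output:** the classifier $U\mapsto\arg\max_y\operatorname{tr}(M_y\wedge^m\Pi_U)$.

**Complexity.** Theorem 1 and rescaling show that the linear program is feasible. With $C$ classes it has $C\binom Dm^2$ variables, and this number bounds the Natarajan dimension of the classifiers (Shalev-Shwartz and Ben-David 2014, Chapter 29). Algorithm 1 therefore reaches error $\varepsilon$ in time polynomial in $C$, $D^m$, $1/\varepsilon$ and the bit length.

For two classes, the SQ halfspace learner of Blum et al. (1998) can replace Step 2. Its running time and inverse tolerance obey the same polynomial bound.

## Lower Bounds for Kernel Methods

We construct two classes that are far apart after projection but have a large common boundary before it. A function *separates* two classes if it is positive on class $0$ and negative on class $1$.

Let $d=2p-m+1$, and split $\mathbb R^d=E\oplus F_0\oplus F_1$ orthogonally, with $\dim E=m-1$ and $\dim F_y=p-m+1$. Then
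$$\delta(E+F_0,E+F_1)=p-m+1>\gamma.$$
Choose small open neighborhoods $\mathcal O_y$ of $E+F_y$ in $G(p,d)$. By continuity, for every $P\in\mathbb R^{D\times d}$ of full column rank, the classes
$$\mathcal C_y(P)=\{U\in G(p,D):P^TU\in\mathcal O_y\},\qquad y=0,1,$$
have margin $\gamma$. Also choose an open neighborhood $\mathcal O$ of $E$ in $G(m-1,d)$ such that $E'+F_y\in\mathcal O_y$ for all $E'\in\mathcal O$ and both $y$.

**Lemma 1.** Suppose a continuous function $g$ on $G(p,D)$ separates $\mathcal C_0(P)$ and $\mathcal C_1(P)$. If $P^TU\subseteq E'$ for some $E'\in\mathcal O$, then $g(U)=0$.

*Proof.* Let $W_y$ be the preimage of $E'+F_y$ under the surjection $P^T$. It contains $U$. Complements of $\ker P^T$ in $W_y$ are dense among the $p$-dimensional subspaces of $W_y$, and all belong to $\mathcal C_y(P)$. Thus $U$ lies in the closure of both classes. ∎

**Theorem 2.** Let $D\ge3p$.

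(a) Some two-class set of margin $\gamma$ is separated by no polynomial of degree less than $m$ in the entries of $\Pi_U$.

(b) If a linear space of continuous functions on $G(p,D)$ contains a separator for every two-class set of margin $\gamma$, its dimension is at least
$$\binom{D-p}{m}\Big/\binom pm^2\ \ge\ \Big(\frac{D-p}{p^2}\Big)^m.$$

*Proof.* (a) Let $P^T$ keep the first $d$ coordinates, and let $L=\ker P^T$. Suppose that $g$ has degree at most $m-1$ and separates the classes $\mathcal C_y(P)$.

Consider the linear space of $D\times p$ matrices $H$ whose last $p-m+1$ columns lie in $L$. On its full-rank members, $g(\operatorname{span}H)$ is a rational function of $H$. By Lemma 1, it vanishes when the first $m-1$ columns project to a basis of a member of $\mathcal O$. This is a nonempty open condition, so the rational function is zero. Therefore
$$g(U)=0\quad\text{whenever}\quad\dim(U\cap L)\ge p-m+1. \tag{3}$$

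Now take any $U$. Both $L$ and $L^\perp$ have dimension at least $p$. The CS decomposition therefore gives an orthonormal basis $u_a=\cos\vartheta_a\,n_a+\sin\vartheta_a\,n'_a$ of $U$, with orthonormal systems $(n_a)$ in $L$ and $(n'_a)$ in $L^\perp$. For $s\in\{0,1\}^p$, the matrix
$$\sum_a\big(s_au_au_a^T+(1-s_a)n_an_a^T\big)$$
is the projector onto a subspace $U_s\in G(p,D)$.

On the cube, $g(U_s)$ is a multilinear polynomial in $s$ of degree at most $m-1$. By (3), it vanishes at all points of Hamming weight at most $m-1$. Induction on the size of a monomial shows that all its coefficients vanish. Taking $s=(1,\dots,1)$ gives $g(U)=0$ for every $U$, a contradiction.

(b) Greedily choose a family $\mathcal I$ of $p$-subsets of $\{1,\dots,D-p\}$ with pairwise intersections smaller than $m$. Each choice excludes at most $\binom pm\binom{D-p-m}{p-m}$ sets, so $|\mathcal I|\ge\binom{D-p}m/\binom pm^2$.

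Let $R$ be an $(m-1)\times p$ Vandermonde matrix with distinct nodes. For $I\in\mathcal I$, let $I^-$ consist of the last $p-m+1$ elements of $I$. Define
$$P_I^Tx=(\Lambda Rx_I,\ x_{I^-},\ x_{\rm last})\in E\oplus F_0\oplus F_1,$$
where $\Lambda>0$ and $x_{\rm last}$ lists the last $p-m+1$ coordinates of $x$. This map is onto and sends $\mathbb R^I$ to $E+F_0$.

For every $J\subseteq I$ of size $m-1$, the subspace $P_I^T\mathbb R^J$ tends to $E$ as $\Lambda\to\infty$. Fix $\Lambda$ so that all these subspaces lie in $\mathcal O$. For any other $I'\in\mathcal I$, one of them contains $P_I^T\mathbb R^{I'}=P_I^T\mathbb R^{I\cap I'}$.

A separator $g_I$ of the classes $\mathcal C_y(P_I)$ thus has $g_I(\mathbb R^I)>0$, while Lemma 1 gives $g_I(\mathbb R^{I'})=0$. Hence the $g_I$ are linearly independent. The second inequality follows from $\binom{D-p}m\ge((D-p)/m)^m$, $\binom pm\le p^m/m!$ and $(m!)^2\ge m^m$. ∎

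The optimal degree is therefore exactly $\lceil p-\gamma\rceil$. In particular, the projection kernel separates all sets of margin $\gamma$ if and only if $\gamma\ge p-1$. For $p\le D^{1/3}$ and large $D$, the optimal dimension is $D^{\Theta(m)}$.

## Lower Bounds for General Learners

We next build subspaces from many blocks, almost all of which output the label. The first lemma turns such blocks into a projection. Its bidiagonal device is the usual way to express a product as a determinant, as in (Valiant 1979).

Let $\mathcal X$ be finite and let $\ell b\le p$. Fix maps $\phi_{al}:\mathcal X\to\mathbb R^r\setminus\{0\}$ for $1\le a\le\ell$ and $1\le l\le b$. For $D\ge p(r+2)$, define
$$U_x=\Big(\bigoplus_{a,l}\mathbb R\,\phi_{al}(x)\Big)\oplus\mathbb R^{p-\ell b}\in G(p,D), \tag{4}$$
where the summands occupy disjoint sets of coordinates.

**Lemma 2.** Let $y:\mathcal X\to\{0,1\}$, and let $u_{al}(x),v_{al}(x)$ be real linear forms in $\phi_{al}(x)$. Suppose that
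$$Z_a=\prod_lu_{al}+\mathrm i\prod_lv_{al}$$
never vanishes. Suppose also that, for each $x$, all but at most $h$ of the angles $\arg Z_a(x)$ are within $\eta$ of $\pi y(x)/2$ modulo $\pi$. Then $\{(U_x,y(x))\}$ has every positive margin
$$\gamma<\ell-6h-8\ell\eta^2,$$
attained by a projection with $P^TP=I$ and $d\le2p$.

*Proof.* Give each $a$ its own copy of $\mathbb R^{b+1}$, with basis $f_0,\dots,f_b$. Map the coordinates of $\phi_{al}$ linearly into this copy, so that
$$\phi_{al}(x)\longmapsto u_{al}(x)f_l-v_{al}(x)f_{l-1}.$$
Keep the last summand of (4) unchanged. The target has dimension $d=p+\ell$.

Since $Z_a(x)\ne0$, either all $u_{al}(x)$ or all $v_{al}(x)$ are nonzero. The $b$ image vectors are therefore independent. They span the hyperplane whose normal has coordinates
$$\nu_l=v_{a1}\cdots v_{al}\,u_{a,l+1}\cdots u_{ab},\qquad 0\le l\le b.$$
Multiply target coordinates $1,\dots,b-1$ by $\Lambda$. As $\Lambda\to\infty$, the normal tends to $(\operatorname{Re}Z_a,0,\dots,0,\operatorname{Im}Z_a)$. Since $\delta$ adds over blocks, the squared distance between the images of $U_x$ and $U_{x'}$ tends to
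$$\sum_a\sin^2\big(\arg Z_a(x)-\arg Z_a(x')\big).$$

In a triplet, at most $3h$ indices are exceptional. Each contributes at least $-1$ to the limit of the left side of (1), and every other index contributes at least $1-8\eta^2$. As $\mathcal X$ is finite, a large $\Lambda$ gives margin $\gamma$.

Finally, rescale the resulting matrix $B$ to have operator norm at most one. Use $d$ spare input coordinates to set $P^T=[\,B,\ (I-BB^T)^{1/2},\ 0\,]$. This leaves all image subspaces unchanged. ∎

The second lemma supplies the blocks. A periodic function has low degree on the short window where a sum typically falls. This idea goes back to Aspnes et al. (1994) and underlies the bounds of Daniely (2016) and Tiegel (2023). Random shifts turn typical inputs into arbitrary ones, as in (Alman and Williams 2017). We choose the shifts as a list-decodable code, so that *every* input leaves only a few windows.

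For a finite alphabet $\Sigma$ and $x\in\Sigma^K$, let $\chi(x)\in\{0,1\}^{K|\Sigma|}$ concatenate the indicator vectors of $x_1,\dots,x_K$. Constants are linear forms in $\chi(x)$. Hence every polynomial of degree at most $w$ in $\chi(x)$ is a linear form in $\chi(x)^{\otimes w}$.

**Lemma 3.** Let $q\ge2$ and $(h+1)\ln(2\ell)\le K$. For arbitrary maps $\theta_k:\Sigma\to\mathbb Z_q$, put $\theta(x)=\sum_k\theta_k(x_k)/q\in\mathbb R/\mathbb Z$. There are real linear forms $t_1,\dots,t_\ell$ in $\chi(x)$ and a complex polynomial $Q$ with
$$\deg Q\le60K\sqrt{\ln q/(h+1)}$$
such that $Z_a=Q(t_a)$ never vanishes. Moreover, for each $x$, all but at most $h$ of the angles $\arg Z_a(x)$ are within $1/(10\ell)$ of $\pi\theta(x)$ modulo $\pi$.

*Proof.* Let $[u]\in[-\frac12,\frac12)$ represent $u$ modulo one. Choose independent uniform $\rho_{ak}\in\mathbb R/\mathbb Z$, and set $T=K\sqrt{2\ln q/(h+1)}$. For fixed $z\in\mathbb Z_q^K$, Hoeffding's inequality gives
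$$\Pr\Big(\Big|\sum_k[z_k/q+\rho_{ak}]\Big|>T\Big)\le2q^{-4K/(h+1)}.$$
These events are independent across $a$. The probability that $h+1$ of them occur for some $z$ is at most
$$q^K(2\ell)^{h+1}q^{-4K}\le e^Kq^{-3K}<1.$$
Fix shifts for which this does not happen, and put
$$t_a(x)=\sum_k[\theta_k(x_k)/q+\rho_{ak}]-\Big[\sum_k\rho_{ak}\Big].$$
Then $t_a(x)\equiv\theta(x)$ modulo one, and $|t_a(x)|\le T+\frac12$ for all but at most $h$ indices.

The hypothesis gives $T\ge\max\{0.8,\ln(2\ell)\}$. Let $Q$ be the Taylor polynomial of $e^{\mathrm i\pi t}$ of degree $j=\lfloor40T\rfloor$. For real $|t|\le T+\frac12$, its error is at most
$$\Big(\frac{e\pi(T+1/2)}{j+1}\Big)^{j+1}\le e^{-40T}\le(2\ell)^{-40}.$$
An arbitrarily small change of the constant term avoids zeros at the finitely many values $t_a(x)$. ∎

**Statistical queries.** We use the following theorem of Blum et al. (1994). Suppose a class contains $M$ pairwise uncorrelated $\pm1$-valued functions, with $M$ large. Then learning it to accuracy $0.51$ with tolerance $M^{-1/3}$ requires $\Omega(M^{1/3})$ queries.

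**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $p,\gamma$ with $\Delta\ge2$, and put
$$\Gamma=\frac{p}{1+\gamma}\sqrt{1+\min(\gamma,\Delta)}\ \ge\ \sqrt\Delta.$$
For all large $D$, every SQ learner for margin $\gamma$ with tolerance at least $D^{-c\Gamma}$ needs at least $D^{c\Gamma}$ queries.

*Proof.* Set
$$h=\lfloor\min(\gamma,\Delta-2)/6\rfloor,\qquad \ell=\lceil\gamma\rceil+6h+1,\qquad b=\lfloor p/\ell\rfloor.$$
Then $\ell\le\min(p,2\gamma+2)$ and $9(h+1)\ge1+\min(\gamma,\Delta)$. Thus $b\sqrt{h+1}\ge\Gamma/12$.

Fix $K$ large in terms of $p$, and let $\Sigma=\mathbb F_2^s$. For $\xi\in\Sigma^K$, consider the parity $y_\xi(x)=\sum_k\langle\xi_k,x_k\rangle\in\mathbb F_2$. Apply Lemma 3 with $q=2$, so that $\theta=y_\xi/2$.

Real polynomials factor into linear and quadratic terms. For large $K$, the real and imaginary parts of $Q$ therefore each split into $b$ real factors of degree at most
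$$w=\big\lfloor60K/(b\sqrt{h+1})\big\rfloor\ \ge\ (\deg Q)/b+2.$$
Lemma 2, with all $\phi_{al}=\chi^{\otimes w}$, shows that $\{(U_x,y_\xi(x))\}$ has margin $\gamma$ for every $\xi$.

The map $x\mapsto U_x$ is injective and does not depend on $\xi$. Under uniform $x$, we obtain $M=2^{sK}$ uncorrelated targets. Given $D$, take the largest $s$ with $p((K2^s)^w+2)\le D$. For large $D$, this gives $M\ge D^{K/(2w)}\ge D^{\Gamma/1440}$, and the cited theorem applies. ∎

**Arbitrary algorithms.** We use either of two established assumptions. Reductions of this kind follow Kearns and Valiant (1994) and Daniely and Vardi (2021).

**Assumption 1** (*XOR-MAJ generator*; Applebaum and Lovett 2016). There is $c_0>0$ such that the following holds for every large odd $K$. Let $z\in\{0,1\}^N$ be uniform and secret. Label uniform $2K$-tuples $x$ of distinct indices by
$$z_{x_1}\oplus\dots\oplus z_{x_K}\oplus\operatorname{MAJ}(z_{x_{K+1}},\dots,z_{x_{2K}}).$$
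No algorithm running in time polynomial in $N$ distinguishes $N^{c_0K}$ such samples from randomly labeled ones with constant advantage.

**Assumption 2** (*Exponential hardness of Learning With Errors*; see Regev 2009). Let $q\in[p^2,2p^2]$ be prime, and let $z\in\mathbb Z_q^p$ be uniform and secret. Consider samples $(\alpha,\langle\alpha,z\rangle+\epsilon)$, where $\alpha$ is uniform and $\epsilon$ is a rounded centered Gaussian with standard deviation $q/p$. No algorithm distinguishes them from uniform samples with constant advantage in time $2^{o(p)}$.

**Theorem 4.**

(a) Under Assumption 1, there is $c>0$ such that, for all fixed $p,\gamma$ with $\Delta\ge2$, no learner for margin $\gamma$ runs in time $O(D^{c\sqrt\Delta})$.

(b) Under Assumption 2, no learner for margin $p-\ln^4p$ runs in time polynomial in $D$ and $p$.

Both statements hold for bases with entries in $\{0,1\}$.

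*Proof.* In both parts take $b=1$ and $\ell=p$.

(a) Put $h=\lfloor(\Delta-1)/6\rfloor$, so that $h+1\ge\Delta/7$. Fix an odd $K$ large in terms of $p$. Lemma 3 gives functions $Z_a$ for the XOR part.

For the majority, let $s=\sum_{k>K}(1-2z_{x_k})$. Following Newman (1964), define
$$A(s)=\prod_{j=0}^{\lfloor\log_2K\rfloor}(s+2^j)^{p+2}.$$
For $1\le s\le K$, every ratio $|2^j-s|/(2^j+s)$ is at most $1$, and one is at most $1/3$. Thus the argument of $A(s)+\mathrm iA(-s)$ is within $3^{-p-2}$ of $0$ when $s>0$, and of $\pi/2$ when $s<0$.

Multiply every $Z_a$ by this nonzero number. Arguments add, so the products encode the label with $\eta\le1/(5p)$. For large $K$, their degree in $\chi(x)$ is at most some $w=O(K/\sqrt\Delta)$, with an absolute implied constant. Lemma 2, with $\phi_{a1}=\chi^{\otimes w}$, gives margin $\gamma$ in dimension $D=O(N^w)$.

The subspaces are computed without knowing $z$. For small $c$, a learner running in time $O(D^{c\sqrt\Delta})$ reads fewer than $N^{c_0K}$ samples. Run it with this time limit and test it on one further sample. It succeeds with probability at least $0.51$ on generated labels and at most $1/2$ on random labels, contradicting Assumption 1.

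(b) Given a sample $(\alpha,\beta)$, choose a uniform label $y$ and set
$$x=(\alpha,\beta+y\lfloor q/2\rfloor)\in\mathbb Z_q^{p+1},\qquad
\theta(x)=(x_{p+1}-\langle\alpha,z\rangle)/q.$$
For a genuine sample, $\theta(x)$ is within $2/\sqrt p$ of $y/2$, except with probability at most $2e^{-p/2}$. Let $\mathcal X$ consist of the $x$ satisfying this condition for one of the two labels.

Apply Lemma 3 with $K=p+1$ and $h=\lfloor(\ln^4p)/7\rfloor$. The degree is $w=O(p/\ln^{3/2}p)$. Lemma 2 applies on $\mathcal X$ with $\phi_{a1}=\chi^{\otimes w}$ and $\eta=7/\sqrt p$. For large $p$ it gives margin $p-\ln^4p$, in dimension
$$D=p\big((Kq)^w+2\big)=2^{O(p/\sqrt{\ln p})}.$$

A polynomial time learner takes time $2^{o(p)}$, so it meets an exceptional sample with probability $o(1)$. It therefore predicts with probability at least $0.51-o(1)$. For uniform samples, $y$ is independent of $x$ and the success probability is at most $1/2$. This contradicts Assumption 2. ∎

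**Corollary 1.** Under Assumption 2, no polynomial time algorithm finds a projection with positive margin on every training set of margin $p-\ln^4p$.

*Proof.* Given such a projection $P$, let $S$ be the difference between the projectors of two projected training subspaces, one from each class. For a basis matrix $H$, put $Y=P^TH$. The sign of
$$\operatorname{tr}\big(SY\operatorname{adj}(Y^TY)Y^T\big)$$
classifies the training set correctly. This polynomial has degree $2p+1$ in at most $2D^2$ parameters. These rules therefore have VC dimension $O(D^2\log p)$ (Goldberg and Jerrum 1995). Consistency on polynomially many samples gives a learner, using a constant rule if only one class appears. This contradicts Theorem 4(b). ∎

## Discussions

A family of parameters $(p,\gamma)$ can be learned with one fixed exponent of $D$ **if and only if its deficits are bounded**. This holds unconditionally for SQ learners, and for all learners under Assumption 1. For example, margin $p-100$ is tractable for all $p$, whereas margin $0.999p$ is not. The hard instances are solved by orthonormal projections, so constraining the norm or the condition number of $P$ does not remove them.

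Two questions remain open. First, Algorithm 1 returns a classifier, and we do not show how to recover a projection at bounded deficit. Second, the exponent $\Theta(m)$ is established for continuous feature maps and, when $\gamma$ is bounded, for SQ learners. For general learners our bounds leave it between the orders $\sqrt\Delta$ and $\Delta$.

## Conclusions

We determined when a large margin makes Grassmann metric learning tractable. Classes separated with margin $\gamma$ by an unknown projection have worst-case separating degree exactly $\lceil p-\gamma\rceil$. A linear program learns them efficiently when this degree is bounded. Under the stated assumptions, no fixed fraction of the maximum margin below one guarantees efficient learning.
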